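# Piecewise Convexification of a Follower with Separable Nonconvexity: Boxes with Range Reduction Are Optimal up to a Factor Depending Only on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to subdivide the box of a follower whose objective becomes convex when a fixed separable convex function $h$ is added. Given a correct lower bound on the follower's value, we construct a tessellation by boxes whose convex relaxations certify it. The numbers of boxes and of convex programs solved are at most $C_m$ times the number of vertices in any polytopal cover that certifies the bound by convexifying $-h$. The constant is large, but it depends only on the follower's dimension $m$, and not on $h$, on smoothness or on the tolerance. The algorithm uses range reduction. For general $h$, an algorithm that only minimizes relaxations, even with arbitrary linear terms, must lose a logarithmic factor. We also characterize the optimal number of pieces by a packing number, and obtain a bilevel algorithm whose number of convex followers is within $C_m$ of the least number that certifies the follower's value function.

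**Keywords** Bilevel programs · Piecewise convexification · Instance optimality · Range reduction · Separable concave programming

**Mathematics Subject Classification (2010)** 90C26 · 90C30 · 90C60

## 1 Introduction

The subject of this paper is the bilevel program

$$\min_{x,y}F(x,y)\quad\text{s.t. }x\in X,\ y\in\psi(x),\tag{1}$$

where $\psi(x)$ is the set of global solutions of the follower's problem

$$\varphi(x):=\min_{y\in Y}f(x,y).\tag{2}$$

Here $X\subset\mathbb R^n$ is nonempty and compact, $Y=Y_1\times\dots\times Y_m$ is a box, and $F,f$ are continuous. We assume that the nonconvexity is *separable*: there are known continuous convex functions $h_i:Y_i\to\mathbb R$ such that

$$f(x,\cdot)+h\ \text{ is convex for all }x\in X,\qquad h(y)=\sum_{i=1}^mh_i(y_i).\tag{3}$$

The choice $h_i(t)=\rho t^2/2$ gives the $\alpha$BB method [1] and covers every twice continuously differentiable $f$. Other choices cover nonquadratic corrections, as in [2], and the concave costs of Falk and Soland [14].

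A nonconvex follower cannot be replaced by its Karush-Kuhn-Tucker (KKT) conditions [18], so global methods approximate the constraint $f(x,y)\le\varphi(x)$ instead [19]. Li [17], building on adaptive convexification [15, 23], tessellates $Y$ and places one convexified follower on each box. Every box adds a KKT system to the leader's problem, so the number of boxes is the main cost. Li splits boxes at relaxed solutions or at barycenters and leaves the best splitting strategy as an open question.

For fixed $h$, we answer this question for the task of certifying the follower's value, on every instance and up to a factor $C_m=2^{O(m^5)}$. Suppose that a correct bound $\beta\le\varphi(x)$ is given.

1. Our algorithm certifies $\beta$ with at most $C_m\nu$ boxes and convex programs (Theorem 4.1). Here $\nu$ is at most the number of vertices of any cover of $Y$ by polytopes that certifies $\beta$ by convexifying $-h$. Thus simplices, overlapping pieces and full knowledge of the instance save at most a constant factor.
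2. If $\beta<\varphi(x)$, the optimal number of boxes equals, up to $C_m$, the largest number of disjoint obstructions of an explicit kind (Theorem 4.2).
3. Problem (1) can be solved to follower tolerance $\varepsilon$ through master problems that have at most $C_m$ times the least number of convex followers certifying $\varphi$ within $\varepsilon$ (Theorem 4.3).
4. Range reduction cannot be omitted from the first result. If only relaxations with arbitrary linear terms may be minimized, the best factor valid for all separable $h$ is logarithmic in the relative tolerance, already for $m=2$ (Theorem 5.1).

Subproblems are solved exactly, and univariate computations with the known $h_i$ are not counted. We do not re-estimate $h$ on each box, although [17] permits this for $\rho$.

Earlier box counts, such as those for the cluster problem [13, 25], depend on growth conditions at the minimizers. Finite termination is known for separable concave programs over polytopes [21]. Branching points have been chosen by volume [22] and by strong branching [12]. None of these works bounds the ratio to the best certificate of the given instance. In Lipschitz optimization such bounds are known, with a constant factor in one dimension [16] and with a logarithmic factor in higher dimension [3]. Finding a smallest vertex certificate is a nested polytope problem, for which covering methods lose a logarithmic factor in general dimension [6, 10].

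We borrow several ideas. Our global count adapts the analysis of compressed quadtrees [4, 7], the level cut is a univariate concavity cut [24], and range reduction is classical [8, 20]. Theorem 4.2 uses greedy piercing of fat objects, see [9], and Algorithm 4.2 is an exchange method [5, 19]. Theorem 5.1 is related to the lower bounds for chord algorithms in [11]. The main new ingredient is Proposition 3.1: a bounded number of convex programs can compete with any unknown grid of bounded size, however irregular the $h_i$ are.

Section 2 introduces gaps, certificates and nested grids. Section 3 treats the multi-follower relaxation and the comparison with unknown grids. Section 4 contains the algorithms and the main theorems. Section 5 gives examples and the lower bound.

## 2 Preliminaries

### 2.1 Separable Convexification

All boxes are closed subsets of $Y$ with nonempty interior. A *tessellation* is a finite cover by boxes with disjoint interiors. The symbol $C_m$ denotes constants of size $2^{O(m^5)}$ that depend only on $m$.

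For an interval $I\subseteq Y_i$, the *gap* $q_I$ is the chord of $h_i$ over $I$ minus $h_i$. It is concave and nonnegative on $I$. Its maximum is the *height* $H(I)$, and a single point has height zero. For a box $B=\prod I_i$ put $q_B(y)=\sum_iq_{I_i}(y_i)$. Since $q_B+h$ is affine, $f(x,\cdot)-q_B$ is a convex underestimator of $f(x,\cdot)$ on $B$.

From now on $g:Y\to[0,\infty)$ is continuous. The basic case is $g=f(x,\cdot)-\beta$.

**Definition 2.1** The *violation* of a box is $\tau(B)=\max_B(q_B-g)$. The box is *valid* if $\tau(B)\le0$. We write $N(g)$ for the least number of valid boxes that cover $Y$, with overlaps allowed.

Algorithms access $g$ through two kinds of subproblem:

$$\min\{g(y)+h(y)-\langle s,y\rangle:\ y\in B\},\tag{4}$$

$$\min\text{ or }\max\ \{y_i:\ y\in B,\ g(y)\le q_B(y)\}.\tag{5}$$

Each returns a solution and its value. Both are convex programs when $g+h$ is convex. If $s$ is the gradient of $q_B+h$, then (4) is the usual relaxation and gives $\tau(B)$. Problem (5) is *range reduction*.

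**Definition 2.2** A finite set $V\subseteq Y$ is a *certificate* if every $y\in Y$ is a convex combination $y=\sum_{v\in V}\mu_vv$ with

$$\sum_{v\in V}\mu_vh(v)\le g(y)+h(y).\tag{6}$$

We write $\nu(g)$ for the least size of a certificate.

**Remark 2.1** Cover $Y$ by finitely many polytopes in $Y$. Suppose that each carries a convex function $\kappa\le-h$ with $g+h+\kappa\ge0$. Their vertices form a certificate, because $\sum\mu_vh(v)\le-\sum\mu_v\kappa(v)\le-\kappa(y)$. In particular, $\nu(g)\le2^mN(g)$.

To *cut $B$ at level* $\sigma>0$ means to cut every edge $I_i$ of height greater than $\sigma$ at the two points where $q_{I_i}=\sigma$.

**Lemma 2.1** *Let $\sigma>0$ and let $r$ be a positive integer.*

*(a) If $J\subseteq I$, then $q_J\le q_I-\min_Jq_I$ on $J$. Thus violations do not increase in subboxes. Moreover, $H(J)\le\max_Jb-\min_Jb$ whenever $b$ differs from $\pm h_i$ by an affine function.*

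*(b) An interval of height at most $r\sigma$ is a union of at most $2r$ intervals of height at most $\sigma$.*

*(c) If $\tau(B)\le\sigma$ and $B$ is cut at level $\sigma$, each resulting box is valid or has all heights at most $\sigma$.*

*(d) If $\tau(B)\le\sigma$, then $B$ can be tessellated by at most $(6r)^m$ boxes of violation at most $m\sigma/r$.*

*Proof* The function $q_J$ is $q_I$ minus the chord of $q_I$ over $J$. A chord lies between the extreme values of its function, which gives (a). For (b), cut where $q_I$ crosses the multiples of $\sigma$ and use (a). In (c), a middle piece $J$ has $q_J=q_{I_i}-\sigma$, so any box with such an edge is valid. All other pieces have height at most $\sigma$. For (d), apply (c) and then (b), and note that $\tau(B)\le\sum_iH(I_i)$ for every box because $g\ge0$. □

### 2.2 Nested Grids

Put $H_0=\max_iH(Y_i)$ and $H_k=2^{-k}H_0$. We assume $H_0>0$, since otherwise $Y$ is valid.

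**Lemma 2.2** *There are finite sets $\partial Y_i=\Gamma_i^0\subseteq\Gamma_i^1\subseteq\dots\subseteq Y_i$ with the following properties. Intervals between consecutive points of $\Gamma_i^k$ have height at most $H_k$. For every positive integer $r$, an interval of height at most $rH_k$ contains at most $10r$ points of $\Gamma_i^k$.*

*Proof* By continuity, an interval of positive height can be split into two parts of equal height. Fix such a split for every interval. Starting from $Y_i$, keep splitting all intervals of height greater than $H_k$. Let $\Gamma_i^k$ consist of the split points and $\partial Y_i$.

Suppose $H(J)\le H_k$, and let $c$ be a split point in $J$ of least depth. On one side of $c$, let $c'$ be a split point in $J$ of least depth. The interval split at $c'$ has $c$ as an endpoint and contains that side of $J$. One of its two parts lies in $J$, so both have height at most $H_k$ and neither is split. Hence $J$ contains at most three split points, and at most five points of $\Gamma_i^k$. Lemma 2.1(b) now gives the bound $10r$ and the finiteness of $\Gamma_i^k$. □

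The intervals between consecutive points of $\Gamma_i^k$ are *level-$k$ intervals*, and their products are *level-$k$ cells*. The *$i$th index* of $y$ at level $k$ is the number of points of $\Gamma_i^k$ that are at most $y_i$. Let $d_k(y,y')$ be the largest absolute difference between corresponding indices of $y$ and $y'$. This pseudometric is nondecreasing in $k$.

For a level-$k$ cell $Q$, let $d_k(v,Q)$ be the distance from $v$ to the lower corner of $Q$. If $Q'\subseteq Q$ is a cell of level $k'\ge k$, then

$$d_k(v,Q)\le d_{k'}(v,Q').\tag{7}$$

## 3 Reformulation and Relaxation

### 3.1 Approximation by Convex Followers

For a tessellation $\Upsilon$ of $Y$, the master problem of [17] is

$$\begin{aligned}\min\ &F(x,y)\\ \text{s.t. }&x\in X,\ y\in Y,\\ &f(x,y)\le f(x,z_B),\quad z_B\in\operatorname*{argmin}_{z\in B}\,\{f(x,z)-q_B(z)\},\quad B\in\Upsilon.\end{aligned}\tag{8}$$

Its followers are convex, so for differentiable data they can be replaced by their KKT conditions. Its feasible set is compact, and every feasible point of (1) extends to a feasible point of (8).

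**Lemma 3.1** *Let $\eta>0$, and suppose that $f(x,\cdot)-q_B\ge\varphi(x)-\eta$ on every box $B$ of a tessellation. Obtain $\Upsilon$ by cutting each box at level $\eta$. Then every feasible point of (8) with this $x$ satisfies $f(x,y)\le\varphi(x)+m\eta$.*

*Proof* Let $y^*\in\psi(x)\cap B$. Then $q_B(y^*)\le\eta$, so $y^*$ lies in a box $B'\in\Upsilon$ with all heights at most $\eta$. Therefore
$$f(x,z_{B'})\le f(x,z_{B'})-q_{B'}(z_{B'})+m\eta\le f(x,y^*)+m\eta.\qquad\square$$

### 3.2 Comparison with an Unknown Grid

**Definition 3.1** Let $a\ge0$. A *$(K,a)$-grid* of a box $Q$ consists of sets $G_i$ of interior points of its edges, with $\sum_i|G_i|\le K$, such that cutting at these points gives boxes of violation at most $a$. A subbox of $Q$ is *full* if, for every $i$, its $i$th edge contains $G_i$ in its interior.

We want to reach violation $O(m^2a)$ without knowing the grid or $a$. Fix a *reference box* $Q$ and rescale its edges to $[0,1]$. Let $p_i$ be the gap of its $i$th edge. For $0<t<1$ put

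$$\Delta_i^-(t)=\frac{p_i(t)}t,\qquad\Delta_i^+(t)=\frac{p_i(t)}{1-t},\qquad\Delta_i=\Delta_i^-+\Delta_i^+.$$

By concavity, $\Delta_i^-$ is nonincreasing and $\Delta_i^+$ is nondecreasing. So if $p_i(c)>0$, the ratio $p_i(t)/p_i(c)$ lies between $t/c$ and $(1-t)/(1-c)$. It follows that each of $\Delta_i^-,\Delta_i^+,\Delta_i$ varies by a factor at most $1.1$ on

$$U_i(c):=\Big\{t:|t-c|\le\frac{c(1-c)}{100}\Big\}=\Big\{t:\Delta_i(c)|t-c|\le\frac{p_i(c)}{100}\Big\}.\tag{9}$$

**Algorithm 3.1** (one *round* on a subbox of $Q$) Each step is applied to every invalid box left by the preceding step, and $\tau$ denotes the violation of that box. Valid boxes are kept unchanged. Cuts that are undefined or miss the interior of an edge are omitted.

- **Step 1.** Apply Lemma 2.1(d) with $\sigma=\tau$ and $r=10^4m^4$.
- **Step 2.** Cut at level $\tau$. For each resulting invalid box, use (5) to compute the range $[l_i,u_i]$ of every coordinate. Keeping the same $\tau$, cut its $i$th edge at
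$$l_i,\qquad l_i+\frac{5m\tau}{\Delta_i(l_i)},\qquad u_i-\frac{5m\tau}{\Delta_i(u_i)},\qquad u_i.$$
- **Step 3.** Let $\bar y$ be the barycenter and put $s_i=\frac12(\Delta_i^-(\bar y_i)-\Delta_i^+(\bar y_i))$. For every $P\subseteq\{1,\dots,m\}$, maximize $q_Q(y)-g(y)-\sum_{i\in P}s_iy_i$ over the box. This is a problem of type (4). Cut the edges at the coordinates of all $2^m$ maximizers.
- **Step 4.** Repeat Step 2.
- **Step 5.** Divide every edge into $62m^3$ equal parts.

In the next two lemmas, $(G_i)$ is a $(K,a)$-grid of $Q$, the set $P=\{i:G_i\ne\emptyset\}$ is nonempty, and

$$p_i(c)\ge\theta>0\quad\text{for all }i\text{ and all }c\in G_i.$$

Let $\bar p_i\le p_i$ be the piecewise linear interpolant of $p_i$ at $G_i\cup\{0,1\}$. It is concave, and it is zero for $i\notin P$. Definition 3.1 is equivalent to

$$q_Q(y)-g(y)\le a+\sum_i\bar p_i(y_i),\qquad y\in Q.\tag{10}$$

For a subbox $B=\prod I_i$, let $\lambda_i\ge0$ be the chord of $p_i$ over $I_i$. Then $q_{I_i}=p_i-\lambda_i$, and on $B$ we have

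$$q_B(y)-g(y)\le a+\sum_i(\bar p_i-\lambda_i)(y_i),\qquad\bar p_i-\lambda_i\le q_{I_i}.\tag{11}$$

**Lemma 3.2** *Apply Step 2 to an invalid box with $a\le\tau\le\theta/(600m)$. Let $B=\prod I_i$ be a resulting box that is full and invalid, and let $i\in P$. Then $I_i\subseteq U_i(c)$ for some $c\in G_i$, and $\Delta_i(t)|I_i|\le6m\tau$ for all $t\in I_i$.*

*Proof* Let $B'\supseteq B$ be the box on which (5) was solved, with chords $\lambda_j$. Its heights are at most $\tau$ by Lemma 2.1(c). By continuity, $q_{B'}\ge q_B>g$ at some interior point of $B$. Hence $I_i\subseteq[l_i,u_i]$. Put $c^-=\min G_i$ and $c^+=\max G_i$. Since $B$ is full, $l_i<c^-\le c^+<u_i$.

Apply (11) on $B'$ at the solutions of (5). It gives $\bar p_i-\lambda_i\ge-(m-1)\tau-a\ge-m\tau$ at both $l_i$ and $u_i$. The same function is at most $\tau$ at $c^\pm$, and it is affine on $[l_i,c^-]$ and on $[c^+,u_i]$. Thus

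$$\big(\Delta_i^-(c^-)-\lambda_i'\big)(c^--l_i)\le2m\tau,\qquad\big(\Delta_i^+(c^+)+\lambda_i'\big)(u_i-c^+)\le2m\tau.$$

The two first factors have sum $\Delta_i^-(c^-)+\Delta_i^+(c^+)$, which is at least $\max\{\Delta_i(c^-),\Delta_i(c^+)\}$. By symmetry, assume that the left one is at least half of this sum. Then

$$\Delta_i(c^-)(c^--l_i)\le4m\tau\le\theta/100,$$

so $l_i\in U_i(c^-)$. Consequently $c^-\le l_i+4.4m\tau/\Delta_i(l_i)$. As $c^-\in I_i$, the cuts of Step 2 force

$$I_i\subseteq\big[l_i,\ l_i+5m\tau/\Delta_i(l_i)\big].$$

Hence $\Delta_i(c^-)|I_i|\le5.5m\tau\le\theta/100$, and so $I_i\subseteq U_i(c^-)$. Finally, $\Delta_i(t)\le1.1\Delta_i(l_i)$ on $I_i$, which gives the last claim. □

**Lemma 3.3** *If a round is applied to a box of violation at most $16m^2\theta$, then every resulting full box has violation at most $8ma$.*

*Proof* Suppose that $B_5$ is a resulting full box with $\tau(B_5)>8ma$. Let $B_j$ be its ancestor after Step $j$. All these boxes are full and invalid, and Step 1 gives $a\le\tau(B_j)\le\theta/(600m)$. So Lemma 3.2 applies to Steps 2 and 4.

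Let $\bar y$ be the barycenter of $B_2$, and let $z$ be the maximizer found in Step 3 for our set $P$. For $i\in P$ put

$$\omega_i=\Delta_i(\bar y_i),\qquad\chi_i(t)=\bar p_i(t)-s_it,\qquad\delta=\max_{i\in P,\ c\in G_i}\omega_i|z_i-c|.$$

The $i$th edge of $B_2$ lies in a set (9). This has two consequences.

- The concave function $\chi_i$ has slope $\Delta_i^-(\min G_i)-s_i\in[0.4\omega_i,0.6\omega_i]$ to the left of $G_i$. Similarly, its slope to the right of $G_i$ lies in $[-0.6\omega_i,-0.4\omega_i]$.
- On this edge the difference quotients of $p_i$ lie in $[-1.1\Delta_i^+(\bar y_i),\,1.1\Delta_i^-(\bar y_i)]$. So the gap of every subinterval is $1.1\omega_i$-Lipschitz.

We first bound $\tau(B_3)$ in terms of $\delta$. For $c\in G_i$, the $i$th edge of $B_3$ has an endpoint between $c$ and $z_i$. Its gap at $c$ is therefore at most $1.1\delta$. The piecewise linear function $\bar p_i-\lambda_i$ equals this gap on $G_i$ and is nonpositive at the ends of the edge. For $i\notin P$ it is nonpositive throughout. By (11),

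$$\tau(B_3)\le a+1.1m\delta.\tag{12}$$

Next write $B_5=\prod I_i$ and $W=\max_{i\in P}\omega_i|I_i|$. Lemma 3.2 for Step 4, followed by Step 5, gives

$$W\le\frac{7m\,\tau(B_3)}{62m^3}.\tag{13}$$

Finally we bound $\delta$ in terms of $W$. Choose $y\in B_5$ with $q_{B_5}(y)>g(y)$. For $i\in P$ we have $q_{I_i}\le0.55W$. With the chords $\lambda_i$ of $B_5$,

$$q_Q(y)-g(y)>\sum_{i\in P}\lambda_i(y_i)\ge\sum_{i\in P}\bar p_i(y_i)-0.55mW.$$

Since $y\in B_2$, the optimality of $z$ and (10) yield

$$\sum_{i\in P}\big(\chi_i(y_i)-\chi_i(z_i)\big)\le a+0.55mW.$$

Because $G_i\subset I_i$, each summand is at least $0.4\,\omega_i\operatorname{dist}(z_i,I_i)-0.6W$. Therefore

$$\delta\le2.5(a+1.15mW)+W\le2.5a+4mW.\tag{14}$$

Together, (12)–(14) give $\tau(B_3)\le3.75ma+\tau(B_3)/2$. Thus $\tau(B_5)\le\tau(B_3)\le7.5ma$, a contradiction. □

A *phase* on $Q$ consists of $2m$ successive rounds with reference box $Q$, each applied to all boxes left by the previous one. The *local procedure* applies a phase to $Q$, then a phase to each resulting box with that box as the new reference, and so on to depth $2m$.

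**Proposition 3.1** *The local procedure uses $2^{O(m^4)}$ subproblems and boxes. If $Q$ has a $(2m,a)$-grid, every resulting box has violation at most $16m^2a$.*

*Proof* A round uses $2^{O(m^2)}$ subproblems and boxes per input box, and there are $4m^2$ successive rounds. This proves the first claim.

List the numbers $p_i(c)$, $c\in G_i$, as $\theta_1\ge\theta_2\ge\dots$, and continue the list with zeros. The points giving the first $k$ numbers form a $(k,a+m\theta_{k+1})$-grid. Indeed, each new interpolant plus $\theta_{k+1}$ is concave and majorizes the old one at all of its nodes, hence everywhere. So (10) holds with the stated error.

We claim that after $k$ rounds of the first phase, each full box has violation at most $16m^2\max\{a,\theta_{k+1}\}$. For $k=0$ this follows from $\tau(Q)\le a+m\theta_1$. Assume the claim for $k$. If $\theta_{k+1}\le a$, it persists because violations do not increase. Otherwise apply Lemma 3.3 to the first $k+1$ points with $\theta=\theta_{k+1}$. The new violation is at most
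$$8m(a+m\theta_{k+2})\le16m^2\max\{a,\theta_{k+2}\}.$$

After the phase, full boxes therefore have violation at most $16m^2a$. Every other box inherits a grid with fewer points and the same $a$. Repeat the argument on these boxes. After $2m$ phases, any box not yet accounted for has a $(0,a)$-grid, so its violation is at most $a$. □

## 4 Algorithm and Convergence

Iterating the local procedure could accumulate many thin boxes. We therefore use it only to locate the remaining difficulty, and then return to the nested grids.

**Algorithm 4.1** Start with the node $(Y,0)$. Process each node $(Q,k)$, where $Q$ is a level-$k$ cell, as follows.

- **Step 1.** If $Q$ is valid, output it and close the node. Otherwise run the local procedure on $Q$, and let $\hat\tau$ be the largest resulting violation. If $\hat\tau\le0$, output the resulting boxes and close the node.
- **Step 2.** Let $k'$ be the largest integer with $\hat\tau\le32m^3H_{k'}$. Let $A_i$ be the set of endpoints of the $i$th edges of the resulting boxes. Let $q_{A_i}$ equal $q_I$ on each interval $I$ between consecutive points of $A_i$.
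- **Step 3.** In the $i$th edge of $Q$, mark each level-$k'$ interval that contains a point where $q_{A_i}\le33m^3H_{k'}$. Merge consecutive unmarked intervals into maximal *runs*.
- **Step 4.** Form all products of marked intervals and runs. Output those with at least one run as a factor. The other products become the children of $(Q,k)$, with level $k'$.

**Lemma 4.1** *In Algorithm 4.1 we have $k'>k$. Step 4 forms at most $C_m$ products, and those that it outputs are valid.*

*Proof* The first claim follows from $\hat\tau\le mH_k=2mH_{k+1}$. The sublevel set in Step 3 is a union of at most $2|A_i|$ intervals of height at most $33m^3H_{k'}$. By Lemma 2.2, $O(m^3|A_i|)$ intervals are marked. Proposition 3.1 now gives the second claim.

The grid $\prod A_i$ refines the tessellation from Step 1, so $\sum_iq_{A_i}\le g+\hat\tau$. A run $J$ contains no point of $A_i$, and Lemma 2.1(a) gives $q_J\le q_{A_i}-33m^3H_{k'}$. A marked interval has gap at most $H_{k'}$. Hence an output box satisfies
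$$q_B\le g+\hat\tau-33m^3H_{k'}+(m-1)H_{k'}\le g.\qquad\square$$

The next lemma turns an arbitrary certificate into small local grids.

**Lemma 4.2** *Let $V$ be a certificate, let $Q$ be a level-$k$ cell, and put $Z_k(Q)=\{v\in V:d_k(v,Q)\le10m\}$.*

*(a) If $Z_k(Q)=\emptyset$, then $Q$ is valid.*

*(b) Let $e\ge k$. Suppose that for each $i$, the coordinates $v_i$, $v\in Z_k(Q)$, that are interior to the $i$th edge of $Q$ lie in one level-$e$ interval. Then $Q$ has a $(2m,mH_e)$-grid.*

*Proof* Interpolate $h_i$ piecewise linearly at the ends of the $i$th edge. In case (b), also use the ends of the specified level-$e$ interval, if there is one. Extend the two outer pieces affinely to obtain a convex function $\tilde h_i$ on $Y_i$, and put $\tilde h=\sum_i\tilde h_i$. The difference $\tilde h_i-h_i$ is at most $H_k$ on the edge, at most $H_e$ on the specified interval, and nonpositive off the interior of the edge. Thus $(\tilde h-h)(v)\le mH_e$ for $v\in Z_k(Q)$.

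Let $v\in V\setminus Z_k(Q)$. For some $i$, the interval $J$ between $v_i$ and the edge contains more than $10m$ points of $\Gamma_i^k$. By Lemma 2.2, $H(J)>mH_k$. On $J$, the function $h_i-\tilde h_i$ is convex, nonnegative and zero at the end next to $Q$. Its maximum is therefore at $v_i$, and it exceeds $mH_k$ by Lemma 2.1(a). Hence $(\tilde h-h)(v)<0$.

Put $a=0$ in case (a) and $a=mH_e$ in case (b). By convexity and (6),
$$\tilde h(y)\le\sum_v\mu_v\tilde h(v)\le g(y)+h(y)+a.$$
On $Q$, the function $\tilde h-h$ is the gap of the interpolation grid. Both claims follow. □

**Theorem 4.1** *Let $h$ be continuous, convex and separable, and let $g\ge0$ be continuous with $\nu(g)<\infty$. Then Algorithm 4.1 terminates with a tessellation of $Y$ by valid boxes. The number of boxes and the number of subproblems (4) and (5) are at most $C_m\nu(g)$, and hence at most $2^mC_mN(g)$.*

*Proof* Let $V$ be a smallest certificate. Call a node *productive* if it has an invalid child. Each node accounts for at most $C_m$ subproblems, outputs and children. Every node except the root is a child of an invalid node, and every invalid node except the root is a child of a productive one. So it suffices to count productive nodes.

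A *$k$-class* is an equivalence class of $V$ under $d_k=0$. These partitions become finer as $k$ grows. Hence at most $2|V|$ different sets occur as classes, and each is a class during an interval of levels.

Call an ordered triple of such sets *close* if, for some $k$, they are $k$-classes with mutual distances $d_k\le20m$. By monotonicity, this also holds at the first level at which all three are classes. That level is the first level of one of the three. So there are at most

$$6|V|(40m+1)^{2m}\tag{15}$$

close triples. For $E\subseteq V$, let $j_i(E)$ be the first level at which the $i$th index is not constant on $E$, or $\infty$ if there is none.

Let $(Q,k)$ be productive, with invalid child $(Q',k')$. By Lemma 4.2(a), $Z_k(Q)$ is a nonempty union of $k$-classes. Let $j$ be the minimum of $j_i(E\cup E')$ over all $i$ and all $k$-classes $E,E'\subseteq Z_k(Q)$, possibly equal, that have the same $i$th index at level $k$. Then $j>k$, and Lemma 4.2(b) applies whenever $k\le e<j$. Proposition 3.1 gives

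$$0<\hat\tau\le16m^3H_e=32m^3H_{e+1}.$$

It follows that $j$ is finite and $k<j\le k'$. Fix $i,E,E'$ attaining $j$.

Choose $v\in Z_{k'}(Q')$, and let $E''$ be its $k$-class. Let $D$ be the cell of level $j-1$ that contains $Q'$. By (7), $v\in Z_k(Q)$ and $d_{j-1}(v,D)\le10m$. Thus $(E,E',E'')$ is close. By the minimality of $j$, the set $E''$ is still a $(j-1)$-class. So $i$ and the triple determine $j$ and leave at most $(20m+1)^m$ choices for $D$.

Finally, $j$ and $D$ determine the node. Indeed, $D\subseteq Q$ and $j-1\in[k,k')$. The nodes containing $D$ lie on one branch, along which the ranges $[k,k')$ are disjoint. By (15), there are at most $6m(40m+1)^{3m}|V|$ productive nodes. □

**Remark 4.1** The theorem allows $\min g=0$. Given the exact optimal value, the algorithm certifies it in finitely many steps whenever any finite certificate exists.

We next describe the optimal size without reference to subdivisions. Let $\ell$ be affine with $\ell>g+h$ somewhere on $Y$. Call $\Omega_\ell=\{y\in Y:\ell(y)>h(y)\}$ an *obstruction*, and call $\max_Y(\ell-h)$ its *depth*. For $\alpha$BB, obstructions are intersections of balls with $Y$. Let $\pi(g)$ be the largest number of pairwise disjoint obstructions.

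**Theorem 4.2** *Let $h$ be as in Theorem 4.1, and let $g$ be continuous with $\min g>0$. Then*
$$\pi(g)\le\nu(g)\le2^mN(g)\le C_m\pi(g).$$

*Proof* By (6), a certificate meets every obstruction. Conversely, a finite set $V$ meeting every obstruction is a certificate. Otherwise the convex envelope of $h|_V$ exceeds $g+h$ somewhere, and one of its affine minorants gives an obstruction that avoids $V$. Hence $\pi(g)\le\nu(g)$, and these numbers are finite because sufficiently fine cells are valid. By Remark 2.1 and Theorem 4.1, it remains to meet all obstructions with $(62m)^m\pi(g)$ points.

All depths exceed $\min g$. Among the obstructions disjoint from those already chosen, repeatedly choose one whose depth is less than twice the infimum. This stops after at most $\pi(g)$ choices. Every obstruction $\Omega$, of depth $\sigma$, then meets a chosen one $\Omega_0$ of depth $\sigma_0<2\sigma$.

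For a chosen $\Omega_0$, let $k\ge0$ be least with $2mH_k\le\sigma_0$. The $i$th projection of $\Omega_0$ lies in an interval of height at most $4mH_k$. This is clear for $k=0$ and follows from Lemma 2.1(a) otherwise. Take the at most $40m$ points of $\Gamma_i^k$ in this interval and the next $10m+1$ on each side, as far as they exist. The product of these sets has at most $(62m)^m$ points. We show that it meets $\Omega=\Omega_\ell$.

Write $\ell-h=\sigma-\sum_ib_i$, with each $b_i$ convex and $\min b_i=0$. Take $y\in\Omega\cap\Omega_0$. Move $y_i$ toward a minimizer of $b_i$, to a point $y_i'$ with $b_i(y_i')=\max\{b_i(y_i)-mH_k,0\}$. The interval traversed has height at most $mH_k$, so it contains at most $10m$ grid points. A level-$k$ interval containing $y_i'$ has an endpoint $v_i$ with $b_i(v_i)\le b_i(y_i')+H_k$. Thus $v$ belongs to our product set, and

$$\sum_ib_i(v_i)\le\max\Big\{\sum_ib_i(y_i),\ mH_k\Big\}<\sigma.$$

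Hence $v\in\Omega$. □

We now return to (1). For a nonempty compact $S\subseteq X$ put

$$g_S(y)=\min_{x\in S}\{f(x,y)-\varphi(x)\},\qquad N(S,\varepsilon)=N(g_S+\varepsilon).$$

This is the least number of boxes covering $Y$ whose convexified followers certify the bound $\varphi(x)-\varepsilon$ at every $x\in S$.

**Algorithm 4.2** Given $\varepsilon>0$, set $\eta=\varepsilon/(m+1)$, $S=\emptyset$ and $\Upsilon=\{Y\}$.

- **Step 1.** Solve (8) globally to obtain $(x,y)$.
- **Step 2.** By any global method, compute $\beta(x)\in[\varphi(x)-\eta/2,\ \varphi(x)-\eta/4]$. Stop if $f(x,y)\le\beta(x)+\varepsilon$.
- **Step 3.** Add $x$ to $S$. Run Algorithm 4.1 for $g=\min_{x'\in S}\{f(x',\cdot)-\beta(x')\}$. Cut its boxes at level $\eta$ to obtain a new $\Upsilon$, and go to Step 1.

**Theorem 4.3** *Let $X$ be compact, let $F,f$ be continuous, and assume (3). Then Algorithm 4.2 stops after finitely many iterations. At its output, $F(x,y)$ is at most the optimal value of (1), and $f(x,y)\le\varphi(x)+\varepsilon$. Every tessellation built in Step 3 satisfies*
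$$|\Upsilon|\le C_mN(S,\varepsilon)\le C_mN(X,\varepsilon),$$
*and this step solves at most $C_m|S|N(S,\varepsilon)$ convex programs. As $\varepsilon\to0$, every accumulation point of the outputs solves (1).*

*Proof* We have $g\ge g_S+\eta/4$. Apply Lemma 2.1(d) to $g_S$ with $\sigma=\varepsilon$ and $r=4m(m+1)$. It gives $N(g)\le(6r)^mN(S,\varepsilon)$. Each subproblem (4) or (5) for $g$ reduces to $|S|$ convex programs. Theorem 4.1 now gives both counts.

Suppose that a later iterate $x'$ satisfies $\max_Y|f(x',\cdot)-f(x,\cdot)|\le\eta/4$ for some $x\in S$. On each box returned by Algorithm 4.1,
$$f(x',\cdot)-q_B\ge\beta(x)-\eta/4\ge\varphi(x')-\eta.$$
By Lemma 3.1, $f(x',y')\le\varphi(x')+m\eta\le\beta(x')+\varepsilon$, and the algorithm stops. So the functions $f(x,\cdot)$, $x\in S$, are $\eta/4$-separated in a compact subset of $C(Y)$. This proves termination.

The properties of the output follow from the stopping test and from the fact that (8) is a relaxation. The last claim follows from the continuity of $F$, $f$ and $\varphi$. □

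**Remark 4.2** The benchmark $N(S,\varepsilon)$ measures certification of the follower's value. For a particular $F$, a smaller tessellation may happen to make (8) exact.

## 5 Examples and Lower Bounds

The first two examples show that the usual splitting points have no guarantee like Theorem 4.1, even for $h=\|y\|^2$.

**Example 5.1** Let $Y=[0,1]$ and $g(y)=|y-\sqrt\varepsilon|+\varepsilon$, with $\varepsilon$ small. One cut at $\sqrt\varepsilon$ gives two valid intervals. But $[0,w]$ is invalid whenever $w>2\sqrt\varepsilon$. So any rule that keeps its cuts a fixed fraction of the length away from both ends needs $\Omega(\log(1/\varepsilon))$ cuts. This includes barycenter splitting and the safeguarded rule of [17, 23].

**Example 5.2** Let $Y=[-1,1]\times[0,1]$ and $g(y)=|2y_1+y_2|-y_1+\varepsilon$. Since $3g\ge|y_1|+y_2$, the 18 squares of side $1/3$ are valid.

Consider $B_s=[-s,1]\times[0,1]$ for $0<s\le1$. At $z=(-s/10,s/5)$, the gradient of $q_{B_s}+y_1$ is $(1-2s/5)(2,1)$, which is a subgradient of $|2y_1+y_2|$. So $z$ is the unique relaxed solution. The first edge is the longest and carries the larger part of the gap at $z$. Cutting it through $z$ produces $B_{s/10}$. Since $B_s$ is invalid for $s>\varepsilon$, this rule also needs $\Omega(\log(1/\varepsilon))$ cuts.

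For general separable $h$, no choice of splitting points and no amount of probing with (4) removes this loss.

**Theorem 5.1** *(a) If $\min g>0$, a tessellation by valid boxes can be found using only problems (4), with at most $C_m\nu(g)\log(2+H_0/\min g)$ subproblems and boxes.*

*(b) For $m=2$ and every sufficiently large $L$, there are $Y$, a separable convex $h$ with $H_0\le L$, and finitely many continuous $g\ge1$, each with $g+h$ convex and $N(g)\le4$, with the following property. Every deterministic algorithm that uses only problems (4) and returns a cover by valid boxes needs $\Omega(\log L)$ subproblems or boxes for one of these $g$.*

*Proof* (a) Replace each invalid level-$k$ cell by its cells of level $k+1$. There are at most $20^m$ of these by Lemma 2.2. By Lemma 4.2(a), each level has at most $(20m+1)^m\nu(g)$ invalid cells. There are none once $mH_k\le\min g$.

(b) Let $Y=[1,e^L]^2$ and $h(y)=-\ln y_1-\ln y_2$. Then $H_0\le L$. Put $M=\lfloor L/(100\ln L)\rfloor$ and $\xi_c=e^{cL/M}$ for $c=1,\dots,M-1$. For $t>0$ define

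$$u^+(t)=2L-\ln t,\qquad u^-(t)=1-\frac{\ln t}L.$$

Continue $u^+$ beyond $\xi_c$ by its tangent, and let $u_c$ be the maximum of this function and $u^-$. Then $u_c$ is convex and strictly decreasing. It equals $u^+$ for $t\le\xi_c$ and $u^-$ for $t\ge3L\xi_c$, and it is nonnegative on $[1,e^L]$. Set

$$g_c(y)=u_c(y_1)+u_{M-c}(y_2)-h(y)-L+1.$$

*Four boxes suffice.* Cut $Y$ at $(\xi_c,\xi_{M-c})$. On the upper right box, $-(q_B+h)\ge\ln\xi_c+\ln\xi_{M-c}=L$. On the other three, $-(q_B+h)\ge0$ and one of the two $u$-terms is at least $L$. Hence $g_c\ge q_B+1$ on all four boxes.

*A cover by $k$ boxes is valid for at most $2k$ values of $c$.* At $y^c=(3L\xi_c,3L\xi_{M-c})\in Y$ we have $g_c(y^c)\le3+2\ln(3L)\le3\ln L$. Put $d=7\ln L$. The gap of $-\ln$ on $[te^{-d},te^d]$ at $t$ is
$$d-\frac{2d}{e^d+1}>3\ln L.$$
So the first edge of a valid box containing $y^c$ has an endpoint in $[y_1^ce^{-d},y_1^ce^d]$. These windows are disjoint for different $c$, which proves the claim.

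*Each subproblem has at most 49 answers as $c$ varies.* Fix a rule for breaking ties. Problem (4) separates into two problems of the form $\min\{u_c(t)+pt:t\in I\}$. For $p\le0$ the solution is the right end of $I$. For $p>0$ it is the projection onto $I$ of $1/p$ if $1/p<\xi_c$, and of $1/(Lp)$ if $1/p>3L^2\xi_c$. At most one $c$ satisfies neither condition. At either of the two candidate points, $u_c$ equals $u^+$ or $u^-$ for all but one $c$. This leaves at most seven answers per coordinate.

An algorithm using at most $k$ subproblems and $k$ boxes therefore succeeds on at most $2k\cdot49^k$ of the $M-1$ instances. Hence $k=\Omega(\log M)=\Omega(\log L)$. □

Part (b) uses a logarithmic $h$. It does not assert that range reduction is necessary for quadratic $h$.

## 6 Conclusions

For a fixed separable convexifying function, boxes certify a follower's value as economically as arbitrary polytopes counted by their vertices, up to a factor depending only on the dimension. Given the bound to be certified, range reduction finds such boxes with proportional work. Without it, a logarithmic loss is unavoidable in general. The same bound controls the number of convex followers in the bilevel master problem.

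The constant $C_m$ is far too large for the algorithm to be used as written, and we have not tried to minimize it. Our proofs also leave open whether the same work bound holds for general $h$ when the follower's optimal value is unknown.

## References

1. Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Comput. Chem. Eng. 22, 1137–1158 (1998)
2. Akrotirianakis, I.G., Floudas, C.A.: A new class of improved convex underestimators for twice continuously differentiable constrained NLPs. J. Glob. Optim. 30, 367–390 (2004)
3. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977 (2021)
4. Bern, M., Eppstein, D., Gilbert, J.: Provably good mesh generation. J. Comput. Syst. Sci. 48, 384–409 (1994)
5. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. 19, 261–281 (1976)
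6. Brönnimann, H., Goodrich, M.T.: Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom. 14, 463–479 (1995)
7. Callahan, P.B., Kosaraju, S.R.: A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. J. ACM 42, 67–90 (1995)
8. Caprara, A., Locatelli, M.: Global optimization problems and domain reduction strategies. Math. Program. 125, 123–137 (2010)
9. Chan, T.M.: Polynomial-time approximation schemes for packing and piercing fat objects. J. Algorithms 46, 178–189 (2003)
10. Clarkson, K.L.: Algorithms for polytope covering and approximation. In: WADS 1993, LNCS 709, pp. 246–252 (1993)
11. Daskalakis, C., Diakonikolas, I., Yannakakis, M.: How good is the chord algorithm? SIAM J. Comput. 45, 811–858 (2016)
12. Dey, S.S., Han, D., Wang, Y.: Extreme strong branching for QCQPs. arXiv:2510.20650 (2025)
13. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. 5, 253–265 (1994)
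14. Falk, J.E., Soland, R.M.: An algorithm for separable nonconvex programming problems. Manag. Sci. 15, 550–569 (1969)
15. Floudas, C.A., Stein, O.: The adaptive convexification algorithm: a feasible point method for semi-infinite programming. SIAM J. Optim. 18, 1187–1208 (2007)
16. Hansen, P., Jaumard, B., L, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. Math. Oper. Res. 16, 334–350 (1991)
17. Li, G.: A piecewise convexification method for solving bilevel programs with a nonconvex follower's problem. Manuscript
18. Mirrlees, J.A.: The theory of moral hazard and unobservable behaviour: Part I. Rev. Econ. Stud. 66, 3–21 (1999)
19. Mitsos, A., Lemonidis, P., Barton, P.I.: Global solution of bilevel programs with a nonconvex inner program. J. Glob. Optim. 42, 475–513 (2008)
20. Ryoo, H.S., Sahinidis, N.V.: A branch-and-reduce approach to global optimization. J. Glob. Optim. 8, 107–138 (1996)
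21. Shectman, J.P., Sahinidis, N.V.: A finite algorithm for global minimization of separable concave programs. J. Glob. Optim. 12, 1–36 (1998)
22. Speakman, E., Lee, J.: On branching-point selection for trilinear monomials in spatial branch-and-bound: the hull relaxation. J. Glob. Optim. 72, 129–153 (2018)
23. Stein, O., Steuermann, P.: The adaptive convexification algorithm for semi-infinite programming with arbitrary index sets. Math. Program. 136, 183–207 (2012)
24. Tuy, H.: Concave programming under linear constraints. Soviet Math. Dokl. 5, 1437–1440 (1964)
25. Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. J. Glob. Optim. 58, 429–438 (2014)
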